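# Nonparametric Estimation of Residual Index Simultaneous Equations Models by Reduction to Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a system of $G\ge2$ simultaneous equations $r(y)=\Pi(z)+\varepsilon$, not necessarily triangular, in which $r$, $\Pi$ and the density of $\varepsilon$ are unknown. The instruments are continuous, independent of $\varepsilon$, and move $\Pi$ in all $G$ directions, possibly over a very small range. We assume that $r$ has smoothness $s>G+1$, that the other unknown functions are sufficiently smooth, that the density of $\varepsilon$ is nondegenerate, and that the normalized structures form a compact set. We show that the sample can be converted, with small total variation error, into an observation of $r$ and its Jacobian determinant on any given cube, in Gaussian white noise of order $n^{-1/2}$. Conversely, when the other functions are known, such an observation can reproduce the sample trimmed to that cube. Convergence rates in probability for white noise regression therefore carry over to $r$, under any further restrictions and any loss. Stone's rates are minimax for unrestricted $r$, and a two-step series estimator attains the mean-square rate. When the system comes from quasilinear utility maximization, the rate is faster than in regression.

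**Keywords:** Simultaneous Equations, Minimax Rates, Comparison of Experiments, Series Estimation.

## 1. Introduction

A basic question about a nonparametric structural model is how much harder it is to estimate than a regression. Newey, Powell and Vella (1998), hereafter NPV, showed that in a triangular system with a smooth enough reduced form, the structural function can be estimated at the mean-square regression rate of Stone (1982). They contrasted this with the conditional mean instrumental variables model, where the structure depends discontinuously on the reduced form. That model is ill-posed, and its optimal rates can be logarithmic (Newey and Powell, 2003; Hall and Horowitz, 2005; Chen and Reiss, 2011). Yet markets in equilibrium and consumers choosing several goods do not generally give triangular systems. This paper shows that regression rates survive in a large class of fully simultaneous systems.

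The class is the residual index model of Matzkin (2008) and Berry and Haile (2018),

$$r(y)=\Pi(z)+\varepsilon,\qquad \varepsilon\text{ independent of }z.\tag{1.1}$$

Here $y\in\mathbb R^G$ is endogenous, $z\in\mathbb R^d$ is exogenous, $r$ is an unknown invertible map, and the components of $\varepsilon$ may be dependent. For example, let demand and supply be $q=\mathcal D(p,\Pi_1(z)+\varepsilon_1)$ and $p=\mathcal C(q,\Pi_2(z)+\varepsilon_2)$, with each function strictly increasing in its last argument. Solving for those arguments gives (1.1).

Those two papers study identification, and Berry and Haile allow unknown indices and instruments with small support. Brown and Matzkin (1998) give a consistent minimum distance estimator for related systems. Matzkin (2015) gives asymptotically normal kernel estimators of structural derivatives when the index is linear. With one equation, (1.1) is a transformation model, where $r$ is $\sqrt n$-estimable (Horowitz, 1996; Chiappori, Komunjer and Kristensen, 2015). Sunada (2026) obtains the regression rate in a triangular model with a nonseparable first stage. We know of no minimax theory for (1.1) with $G\ge2$.

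Our main result, Theorem 4.1, compares (1.1) with a Gaussian regression experiment in which

$$r(y)\quad\text{and}\quad \det Dr(y)$$

are observed directly on a cube, in white noise of order $n^{-1/2}$. Under Assumptions 1–4 below, the sample can simulate this experiment without knowledge of $\Pi$ or of the distribution of $\varepsilon$. When those are known, along with the distribution of $z$, the experiment can simulate the trimmed sample. One theorem thus supplies uniform rates, rates for derivatives, adaptation to unknown smoothness, and the gains from restrictions such as additivity. It also shows what information the system has that a regression lacks, namely the determinant.

The comparison is in the spirit of Brown and Low (1996) and Nussbaum (1996). It is weaker than their asymptotic equivalence, because the two directions use noise levels that differ by a constant factor. It preserves rates and not efficiency constants.

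The model does not contain that of NPV. We require independence where they require a conditional mean restriction, exogenous variables enter only through $\Pi$, and $\Pi$ must vary in all $G$ directions. Also, our first-step estimator searches over a large finite set, and we make no claim about its computational cost.

Section 2 treats identification and proves that the inverse problem is well-posed. Section 3 constructs a two-step estimator. Section 4 contains the main theorem and the minimax rates, Section 5 gives standard errors, and Section 6 considers restricted systems. Proofs are in the Appendix.

## 2. Identification

Let $G\ge2$, and let $z$ have density $\mu$ on $\mathcal Z=[0,1]^d$. Write $f$ for the density of $\varepsilon$, $\varphi=\log f$, and $J=\det Dr$. A structure $\theta=(r,\Pi,f,\mu)$ gives $(y,z)$ a distribution $P_\theta$ with density

$$p_\theta(y,z)=f(r(y)-\Pi(z))\,J(y)\,\mu(z).\tag{2.1}$$

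The Hölder class $C^s$ consists of functions whose derivatives of order $k=\lceil s\rceil-1$ are Hölder continuous with exponent $s-k$. Put $m=2G+d+2$.

**Assumption 1:** $r$ is a diffeomorphism of $\mathbb R^G$ onto itself with $J>0$, and is locally of class $C^s$ for some $s>G+1$. The functions $\Pi$, $f$ and $\mu$ are $m$ times continuously differentiable, and $f$ and $\mu$ are positive.

**Assumption 2:** (i) $D\Pi$ has rank $G$ at some point. (ii) The components of $\Gamma(e)=(1,\nabla\varphi(e)')'$ are linearly independent on every open set. (iii) There is a point $e_*$ at which $\nabla\varphi$ vanishes and $D^2\varphi$ is nonsingular.

Part (i) allows the range of $\Pi$ to be arbitrarily small. For a real analytic density, (iii) implies (ii), so normal and Student densities qualify. Conditions of this kind, and the use of critical points of $f$, come from Matzkin (2008, 2015) and Berry and Haile (2018). The following variant of their results is the one we need.

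**Theorem 2.1:** *If $\theta$ and $\tilde\theta$ satisfy Assumptions 1 and 2 and $P_\theta=P_{\tilde\theta}$, then $\tilde r=Mr+c_1$ and $\tilde\Pi=M\Pi+c_2$ for a nonsingular matrix $M$ and vectors $c_1,c_2$.*

What remains is the indeterminacy of the linear simultaneous equations model, and we remove it by linear restrictions. Let $\Theta$ be a known set of structures satisfying Assumptions 1 and 2 with a common $s$.

**Assumption 3:** There is a finite vector $\Lambda$ of functionals of the form $\int\xi_1(y)'r(y)\,dy+\int\xi_2(z)'\Pi(z)\,dz$, with $\xi_1,\xi_2$ infinitely differentiable and $\xi_1$ compactly supported, that is constant on $\Theta$. For each $\theta\in\Theta$, the equation $\Lambda(Mr+c_1,M\Pi+c_2)=0$ implies $(M,c_1,c_2)=0$.

Weighted average derivatives have this form after integration by parts. Hence $\Lambda$ can express unit coefficients and exclusion restrictions, and the last sentence of the assumption is then the usual rank condition. One example fixes weighted averages of $r$ and of $\Pi$, and sets a weighted average of $\partial\Pi/\partial(z_1,\dots,z_G)$ equal to the identity.

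**Assumption 4:** $\Theta$ is compact under locally uniform convergence. On each compact set, the $C^s$ norm of $r$ and the derivatives of $\Pi$, $f$ and $\mu$ up to order $m$ are bounded uniformly over $\Theta$.

Estimation needs a quantitative version of Theorem 2.1. Fix any cube $\mathcal Y\subset\mathbb R^G$. For a function $u$ on $\mathcal Y$ or $\mathcal Z$, let $\|u\|_*=\sup_A|\int_Au|$, where $A$ runs over rectangles in that domain. The corresponding distance between distributions is the Kolmogorov distance

$$\Delta(\theta,\tilde\theta)=\sup_A|P_{\tilde\theta}(A)-P_\theta(A)|,$$

where $A$ runs over all rectangles in $\mathbb R^{G+d}$.

**Theorem 2.2:** *Under Assumptions 1–4 there is a constant $C$ such that for all $\theta,\tilde\theta\in\Theta$,*

$$\|\tilde r-r\|_*+\|\tilde J-J\|_*+\|\tilde\Pi-\Pi\|_*\le C\,\Delta(\theta,\tilde\theta).$$

The same kind of norm appears on both sides, so no derivatives are lost in passing from the distribution to the structure.

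To see why, put $v=\tilde r-r$, $\alpha=\tilde\Pi-\Pi$, $b=\tilde J/J-1$, $\nu=\tilde\mu/\mu-1$, and $e=r(y)-\Pi(z)$. To first order,

$$\frac{p_{\tilde\theta}}{p_\theta}-1\approx b(y)+\nabla\varphi(e)'\{v(y)-\alpha(z)\}+\frac{\tilde f-f}{f}(e)+\nu(z).\tag{2.2}$$

This is an additive model, with known coefficients, in unknown functions of $y$, $z$ and $e$. The three arguments satisfy an exact relationship. NPV observed, in their example where the order condition fails, that such a relationship need not prevent additive components from being separated. Here, averaging with one argument held fixed isolates the components in that argument and smooths the others. The proof combines this fact with a compactness argument of the kind used for elliptic equations.

## 3. Estimation

Suppose there are $2n$ independent observations from $P_\theta$, $\theta\in\Theta$, divided into two halves.

The first step is minimum distance estimation, as in Wolfowitz (1957), Manski (1983) and Brown and Matzkin (1998). Take a finite subset of $\Theta$ that is $n^{-1/2}$-dense for $\Delta$. Let $\bar\theta=(\bar r,\bar\Pi,\bar f,\bar\mu)$ be its member closest in Kolmogorov distance to the empirical distribution of the first half. The triangle inequality and Kiefer's (1961) exponential bound for the empirical distribution function give

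$$\sup_{\theta\in\Theta}E_\theta[\Delta(\bar\theta,\theta)^2]\le C/n.\tag{3.1}$$

The second step applies the partial means idea (Newey, 1994) to (2.2). For each $\theta$, Lemma A2 provides a smooth, compactly supported density $\pi$ on $\mathbb R^G$, and a weight $\omega(z)$ such that $\Pi$ carries $\omega(z)dz$ to Lebesgue measure on the support of $\pi$. Define

$$\Omega(w)=\int\Gamma(w-t)\Gamma(w-t)'\pi(t)\,dt,\qquad \Xi(w,t)=\Omega(w)^{-1}\Gamma(w-t)\pi(t),$$

$$\lambda_\theta(y,z)=\Xi(r(y),\Pi(z))\,\omega(z)/p_\theta(y,z).\tag{3.2}$$

Integrating $\lambda_\theta\,p_{\tilde\theta}$ over $z$ amounts to regressing $p_{\tilde\theta}/p_\theta$ on $\Gamma(e)$ with $y$ held fixed.

**Lemma 3.1:** *Under Assumptions 1–4, $\lambda_\theta$ is bounded on $\mathcal Y\times\mathcal Z$ uniformly in $\theta$, and for all $\theta,\tilde\theta\in\Theta$,*

$$\sup_{y\in\mathcal Y}\left|\int\lambda_\theta(y,z)\,p_{\tilde\theta}(y,z)\,dz-\begin{pmatrix}\tilde J(y)/J(y)\\ \tilde r(y)-r(y)\end{pmatrix}\right|\le C\,\Delta(\theta,\tilde\theta).$$

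By (3.1), the first step therefore contributes a bias of order $n^{-1/2}$ uniformly in $y$, although it estimates four unknown functions.

Partition $\mathcal Y$ into equal cubes. Let $q^K(y)$ be a $K\times1$ orthonormal basis for the piecewise polynomials of degree less than $s$, set to zero outside $\mathcal Y$. Write $\lambda_{\bar\theta}=(\lambda_0,\lambda_1')'$, with $\lambda_0$ scalar. Summing over the second half of the sample, the two-step series estimator is

$$\hat r(y)=\bar r(y)+\frac1n\sum_i\zeta_i(y),\qquad \zeta_i(y)=q^K(y)'q^K(y_i)\,\lambda_1(y_i,z_i).\tag{3.3}$$

## 4. Convergence Rates

Let $S_\theta=(J,r')'$, and let $Q_{\theta,\sigma}$ be the distribution of the Gaussian regression experiment

$$dY(y)=S_\theta(y)\,dy+\sigma\,dB(y),\qquad y\in\mathcal Y,\tag{4.1}$$

where $B$ consists of $G+1$ independent Brownian sheets. Equivalently, the coefficients of $S_\theta$ in an orthonormal basis are observed with independent $N(0,\sigma^2)$ errors. There is no endogeneity in (4.1), and $\Pi$, $f$ and $\mu$ do not appear.

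A *transformation* is a function of the data and of auxiliary random numbers. The *trimmed sample* replaces each observation with $y_i\notin\mathcal Y$ by a missing value $\varnothing$.

**Theorem 4.1:** *Suppose that Assumptions 1–4 hold.*

*(a) There is a constant $C$ such that, for every $n$ and $\tau>0$, some transformation of the sample, not depending on $\theta$, has distribution within $C/\tau$ of $Q_{\theta,\tau/\sqrt n}$ in total variation for all $\theta\in\Theta$.*

*(b) Let the members of $\Theta'\subset\Theta$ share the same $(\Pi,f,\mu)$. There are $c>0$ and transformations of $Y\sim Q_{\theta,c/\sqrt n}$, not depending on $\theta\in\Theta'$, whose total variation distance from the trimmed sample tends to zero uniformly on $\Theta'$. If the maps $r$ in $\Theta'$ agree outside $\mathcal Y$, the same holds for the untrimmed sample.*

Part (a) adds Gaussian noise to the second-step averages, which hides both their nonnormality and the first-step bias. Part (b) is rejection sampling, with acceptance decided by the signs of Gaussian observations. Related devices are used for reductions between testing problems, for example by Brennan, Bresler and Huleihel (2018).

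To state the consequence for estimation, take any subset $\Theta_1\subset\Theta$ and any loss that depends on $\theta$ only through $r$. Let $\mathcal R_n(\delta)$ be the minimax probability over $\Theta_1$ that the loss exceeds $\delta$, allowing randomized procedures based on the sample. Let $\mathcal R^*_\sigma(\delta)$ be the same quantity in (4.1). Composing a procedure with the transformations of Theorem 4.1 gives the following.

**Corollary 4.2:** *Under Assumptions 1–4,*

$$\mathcal R_n(\delta)\le\mathcal R^*_{\tau/\sqrt n}(\delta)+C/\tau.$$

*If the maps $r$ in $\Theta_1$ agree outside $\mathcal Y$, and each occurs in $\Theta_1$ together with one fixed $(\Pi_0,f_0,\mu_0)$, then also, uniformly in $\delta$,*

$$\mathcal R_n(\delta)\ge\mathcal R^*_{c/\sqrt n}(\delta)-o(1).$$

The transformation in (a) does not depend on $\Theta_1$. A regression procedure that adapts to additional smoothness, or to additive structure, therefore still adapts after it is transferred.

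Call a rate $\delta_n$ *attainable* if $\lim_{a\to\infty}\limsup_n\mathcal R_n(a\delta_n)=0$. Call it *minimax* if also $\liminf_n\mathcal R_n(a\delta_n)>0$ for some $a>0$.

**Theorem 4.3:** *Under Assumptions 1–4, for any partial derivative of $r$ of order $0\le k<s$, the rates*

$$n^{-(s-k)/(2s+G)}\ \text{ in }L^2(\mathcal Y),\qquad(\log n/n)^{(s-k)/(2s+G)}\ \text{ uniformly on }\mathcal Y$$

*are attainable over $\Theta$. They are minimax if, for some $\theta_0$, some cube $\mathcal Y_0\subset\mathcal Y$ and some $c_0>0$, $\Theta$ contains $(r_0+v,\Pi_0,f_0,\mu_0)$ for every $v$ supported in $\mathcal Y_0$ with $\|v\|_{C^s}\le c_0$.*

The last condition is compatible with Assumption 3 whenever the weights $\xi_1$ vanish on $\mathcal Y_0$. These are Stone's rates for a regression on $G$ exogenous variables. The number of instruments affects the smoothness required of $\Pi$, $f$ and $\mu$, but not the exponent. The usual bump functions would not prove the lower bound, because they can be detected through $J$, so the proof uses volume-preserving perturbations.

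The estimator (3.3) attains the mean-square rate without added noise.

**Theorem 4.4:** *Under Assumptions 1–4,*

$$\sup_{\theta\in\Theta}E_\theta\int_{\mathcal Y}|\hat r(y)-r(y)|^2dy\le C\,(K/n+K^{-2s/G}).$$

Taking $K\asymp n^{G/(2s+G)}$ gives $n^{-2s/(2s+G)}$.

## 5. Inference

The first-step bias is of smaller order than the pointwise standard deviation of $\hat r$, so standard errors need no correction for it. Let $\hat V(y)=n^{-1}\sum_i\zeta_i(y)\zeta_i(y)'$.

**Theorem 5.1:** *If Assumptions 1–4 hold, $K/n\to0$, and $nK^{-1-2s/G}\to0$, then for each $\theta\in\Theta$ and $y\in\mathcal Y$,*

$$\sqrt n\,\hat V(y)^{-1/2}\{\hat r(y)-r(y)\}\xrightarrow{d}N(0,I).$$

The conditions allow $K$ to grow only slightly faster than the optimal choice in Theorem 4.4.

## 6. Restricted Systems

Any restriction that speeds up regression also speeds up estimation of (1.1). If each component of $r$ is a sum of univariate functions, integrating (4.1) over all but one coordinate leaves one-dimensional problems, and $n^{-s/(2s+1)}$ is attainable in $L^2(\mathcal Y)$.

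The triangular case is $r(y)=(y_1-g(y_2,\dots,y_G),y_2,\dots,y_G)'$, which is the NPV system with exogenous regressors entering additively. There $J\equiv1$, so (4.1) reduces to a regression for $g$, and $n^{-s/(2s+G-1)}$ is attainable.

In other systems the determinant is informative. Consider a consumer with quasilinear random utility $\mathcal U(y)+y'\{\Pi(z)+\varepsilon\}$, where $\mathcal U$ is concave and $\Pi(z)$ is observed taste less price. Utility with linear taste shocks was used by Brown and Matzkin (1998). The first-order conditions are (1.1) with $r=-\nabla\mathcal U$.

**Theorem 6.1:** *Suppose that Assumptions 1–4 hold and that every $r$ in $\Theta$ is the gradient of a convex function. Then*

$$\delta_n=(\log n/n)^{1/2}\ \text{ for }G=2,\qquad\delta_n=n^{-s/(2s+G-2)}\ \text{ for }G\ge3$$

*is attainable for $r$ in $L^2(\mathcal Y)$. For $G\ge3$ this rate is minimax if the inclusion in Theorem 4.3 holds for those $v$ that are gradients.*

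In an ordinary regression, knowing that the regression function is the gradient of a convex function leaves the rate at $n^{-s/(2s+G)}$. The improvement comes from $J$. The exponent is the one found by Hütter and Rigollet (2021) for optimal transport maps estimated from samples of both distributions. Here the distribution of $r(y)$ is neither known nor sampled.

## Appendix

Constants $C$ and $c$ may change between uses and do not depend on $n$, $K$ or the particular structures in $\Theta$.

By Assumption 4, convergence in $\Theta$ implies locally uniform convergence of $Dr$ and of the derivatives of $\Pi,f,\mu$ of order below $m$. The inverses $r^{-1}$ also converge locally uniformly, as they do whenever homeomorphisms of $\mathbb R^G$ converge locally uniformly to a homeomorphism. By compactness, $J$, $f$ and $\mu$ are bounded away from zero on compact sets, uniformly over $\Theta$. By Scheffé's lemma, $\Delta$ is continuous.

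We twice use the fact that an array $B_{ijk}$ that is symmetric in its last two indices and antisymmetric in its first two must vanish:

$$B_{ijk}=B_{ikj}=-B_{kij}=-B_{kji}=B_{jki}=B_{jik}=-B_{ijk}.\tag{A.1}$$

Also, the rows of the cofactor matrix of a Jacobian are divergence free. Differentiating $\det(Dr+t\,Dv)$ in $t$ therefore gives

$$\tilde J-J=\operatorname{div}(\mathcal A'v),\qquad\mathcal A=\int_0^1\operatorname{cof}(Dr+t\,Dv)\,dt.\tag{A.2}$$

**Proof of Theorem 2.1:** Clearly $\mu=\tilde\mu$. Let $\Phi=\tilde r\circ r^{-1}$ and $\ell=\log\det D\Phi$. By Assumption 2(i), $\Pi$ has a $C^2$ right inverse on some open ball $T$. Let $\kappa$ be $\tilde\Pi$ composed with this inverse. Equality of the densities gives

$$\varphi(w-t)=\tilde\varphi(\Phi(w)-\kappa(t))+\ell(w),\qquad w\in\mathbb R^G,\ t\in T.$$

Differentiate in $t$, in $w$, and in both. With derivatives of $\tilde\varphi$ evaluated at $\Phi(w)-\kappa(t)$,

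$$\nabla\varphi(w-t)=D\kappa(t)'\nabla\tilde\varphi=D\Phi(w)'\nabla\tilde\varphi+\nabla\ell(w),\qquad D^2\varphi(w-t)=D\kappa(t)'\,D^2\tilde\varphi\,D\Phi(w).\tag{A.3}$$

Set $w=e_*+t$. Then $D\kappa(t)$ is nonsingular, and $\Phi(e_*+t)-\kappa(t)$ is a nondegenerate critical point of $\tilde\varphi$. Such points are isolated, so this one does not vary with $t$. Call its Hessian $\tilde H$.

It follows that $D\Phi(e_*+t)=D\kappa(t)$, and hence that $D\kappa'\tilde HD\kappa$ is constant. Differentiating shows that (A.1) applies to $B_{ijk}=(\partial_i\kappa)'\tilde H\,\partial_j\partial_k\kappa$. Thus $D\kappa$ is a constant matrix $M$.

Now (A.3) gives $[I-M^{-1}D\Phi(w)]'\nabla\varphi(w-t)=\nabla\ell(w)$ for all $t\in T$. By Assumption 2(ii), $D\Phi\equiv M$, so $\tilde r=Mr+c_1$. For every $z$, $\tilde\Pi(z)+\tilde\varepsilon$ then has the distribution of $M\Pi(z)+M\varepsilon+c_1$. No probability distribution is invariant under a nonzero translation, so $\tilde\Pi-M\Pi$ is constant. QED.

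Let $|\xi|_{\rm mix}$ be the largest supremum norm among $\xi$ and its derivatives taken at most once in each variable.

**Lemma A1:** *On a fixed rectangle in $\mathbb R^l$:*

*(i) $|\int_Au\,\xi|\le C\|u\|_*|\xi|_{\rm mix}$ for every subrectangle $A$.*

*(ii) If $\|u\|_{C^a}\le C$, then $\sup|u|\le C\|u\|_*^{a/(a+l)}$.*

Proof: Apply the fundamental theorem of calculus in each variable. This writes $\xi$ as a mixture of indicators of rectangles, with respect to a signed measure of total variation at most $C|\xi|_{\rm mix}$. Fubini's theorem gives (i).

On a subcube of side $h$, $u$ is within $Ch^a$ of a polynomial of bounded degree. By equivalence of norms on such polynomials and scaling, $\sup|u|\le C(h^{-l}\|u\|_*+h^a)$. Taking $h=c\|u\|_*^{1/(a+l)}$ gives (ii). QED.

**Lemma A2:** *For each $\theta_0\in\Theta$ there are a neighborhood of $\theta_0$ and an open ball $T_1\subset\Pi_0(\mathcal Z)$ with the following property. For each $\theta$ in the neighborhood there is $\omega\ge0$, with derivatives up to order $m-1$ bounded by $C$, such that*

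$$\int k(\Pi(z))\,\omega(z)\,dz=\int k(t)\,dt$$

*for all bounded $k$ vanishing outside $T_1$.*

Proof: Write $z=(z_a,z_b)$, with $\partial\Pi_0/\partial z_a$ square and nonsingular at an interior point. By the inverse function theorem there are two concentric balls around that point such that, for all $\Pi$ close to $\Pi_0$ in $C^1$, the map $z\mapsto(\Pi(z),z_b)$ is a diffeomorphism on the larger ball, and the image of the smaller ball contains a fixed product of balls $T_1\times T_b$.

Let $\omega$ be the product of $|\det\partial\Pi/\partial z_a|$, a smooth density in $z_b$ supported in $T_b$, and a smooth cutoff equal to one on the smaller ball and supported in the larger. The second factor is omitted if $d=G$. A change of variables gives the identity. QED.

Fix a ball $T$ with closure $\bar T\subset T_1$, and a smooth density $\pi$ that is positive exactly on $T$. For (3.2), cover $\Theta$ by finitely many of these neighborhoods and assign each $\theta$ to one containing it.

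Whichever density in $\Theta$ is used to form $\Gamma$, Assumption 2(ii) and compactness make $\Omega(w)$ uniformly positive definite on compact sets. Hence $\Xi$ has uniformly bounded derivatives up to order $m-1$ on compact sets, and

$$\int\Xi(w,t)\,\Gamma(w-t)'\,dt=I.\tag{A.4}$$

**Proof of Theorem 2.2:** Use the notation of (2.2), and put $u=(b,v')'$ and $N=\|u\|_*+\|\alpha\|_*$. Since $s-1>G$, both $J$ and $1/J$ have bounded mixed norms. By Lemma A1(i), it suffices to show that $N\le C\Delta$.

Suppose not. Then there is a sequence of pairs $(\theta,\tilde\theta)$ with $\Delta/N\to0$. We suppress its index and pass to subsequences freely. Since $N$ is bounded, $\Delta\to0$. By compactness, Theorem 2.1 and Assumption 3, $\theta$ and $\tilde\theta$ converge to the same $\theta_0\in\Theta$.

Take $T_1$, $T$, $\pi$ and $e_*$ for $\theta_0$, and $\omega$ for $\theta$. Enlarging $\mathcal Y$ only increases $N$. We may therefore assume that $\mathcal Y$ contains the supports of the weights $\xi_1$, and that the interior $W^\circ$ of $W=r_0(\mathcal Y)$ contains $e_*+\bar T_1$ and $\Pi_0(\mathcal Z)-\bar T$. Note that $N\to0$, and that each compact subset of $W^\circ$ eventually lies in $r(\mathcal Y)$.

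In this proof $\Gamma$ and $\Xi$ are formed from $\tilde\varphi$. Put $e=r(y)-\Pi(z)$ and $\rho=1-f/\tilde f$. We have $\|\nu\|_*\le C\Delta$. Since $s-1>G$ and $m>d$, Lemma A1(ii) shows that the squared supremum norms of $u$, $\alpha$ and $\nu$ are $o(N)$. Expanding $\tilde f(e+v-\alpha)$ then gives, uniformly on $\mathcal Y\times\mathcal Z$,

$$\frac{p_{\tilde\theta}-p_\theta}{\tilde f(e)\mu(z)}=J(y)\big[\Gamma(e)'u(y)-\nabla\tilde\varphi(e)'\alpha(z)+\rho(e)+\nu(z)\big]+o(N).$$

No bound on $\rho$ is needed here, because it enters exactly linearly.

Multiply by $\psi=1_A(y)1_B(z)\xi(y,z)$, where $A\subset\mathcal Y$ and $B\subset\mathcal Z$ are rectangles, and integrate. By Lemma A1(i), the left side and the term in $\nu$ contribute $O(\Delta)|\xi|_{\rm mix}$. Thus, uniformly in $A$, $B$ and $\xi$,

$$\iint\psi\,J\,\big[\Gamma(e)'u-\nabla\tilde\varphi(e)'\alpha+\rho(e)\big]\,dy\,dz=o(N)\,|\xi|_{\rm mix}.\tag{A.5}$$

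We make four choices of $\psi$.

*Step 1: the component in $e$.* The compact set $W-\bar T$ lies in the open set $W^\circ-T_1$. Let $E$ be a compact neighborhood of the former inside the latter. By a partition of unity there is a smooth $\chi(e,t)$, compactly supported in

$$O=\{(e,t):t\in T_1,\ e+t\in W^\circ\},$$

with $\int\chi(e,t)\,dt=1$ for $e\in E$.

For $k$ supported in $E$, take $\psi=k(e)\chi(e,\Pi(z))\omega(z)$. Changing variables from $y$ to $e$ and using Lemma A2, the term in $\rho$ in (A.5) equals $\int k\rho$. Lemma A1(i) bounds the other terms, so

$$\Big|\int k\rho\,\Big|\le CN\|k\|_{C^{G+d}}.\tag{A.6}$$

*Step 2: the components in $y$.* Take $\psi=1_A(y)\,\Xi(r(y),\Pi(z))\,\omega(z)/J(y)$. By (A.4) and (A.5), $\|u/N-U\circ r\|_*\to0$, where

$$N\,U(w)=\int\Xi(w,\Pi(z))\,\nabla\tilde\varphi(w-\Pi(z))'\alpha(z)\,\omega(z)\,dz-\int\Xi(w,w-e)\,\rho(e)\,de.$$

Differentiate up to three times in $w$. Apply Lemma A1(i) to the first integral and (A.6) to the second, noting that $G+d+3\le m-1$. This shows that $U$ is bounded in $C^3$ on a fixed neighborhood of $W$. By the Arzelà–Ascoli theorem, $U$ converges near $W$ to a $C^2$ function $U_0=(b_0,V')'$, and

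$$\|u/N-U_0\circ r_0\|_*\to0.\tag{A.7}$$

*Step 3: the component in $z$.* Let $k(e)$ be the last $G$ entries of $\Xi(0,-e)$, and let $k_0$ be its limit. Then $\int k\Gamma'=[0,I]$. Since $0\in W$, the support $-\bar T$ of $k$ lies in $E$. By (A.6) we may assume that $\int k\rho/N$ converges to a vector $c_3$.

Take $\psi=1_B(z)k(e)$. The term in $\alpha$ in (A.5) is $-\int_B\alpha$. Applying (A.7) and Lemma A1(i) to the term in $u$ gives

$$\|\alpha/N-F\circ\Pi_0\|_*\to0,\qquad F(t)=c_3+\int_Wk_0(w-t)\,\Gamma_0(w-t)'U_0(w)\,dw.\tag{A.8}$$

The function $F$ is $C^2$. By the definition of $N$,

$$\|U_0\circ r_0\|_*+\|F\circ\Pi_0\|_*=1.\tag{A.9}$$

*Step 4: the limit vanishes.* Take $\psi=(\partial\chi/\partial t_j)(e,\Pi(z))\,\omega(z)$, where now $\chi$ is any smooth function compactly supported in $O$. The term in $\rho$ is zero. Divide (A.5) by $N$ and use (A.7) and (A.8) to obtain

$$\iint\frac{\partial\chi}{\partial t_j}(e,t)\,\big[b_0(e+t)+\nabla\varphi_0(e)'\{V(e+t)-F(t)\}\big]\,de\,dt=0.$$

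Therefore

$$\nabla b_0(w)+[DV(w)-DF(t)]'\,\nabla\varphi_0(w-t)=0,\qquad w\in W^\circ,\ t\in T_1.\tag{A.10}$$

Setting $w=e_*+t$ shows that $\nabla b_0=0$ on $e_*+T_1$. Let $H=D^2\varphi_0(e_*)$ and set $w=e_*+t+\epsilon x$. Dividing (A.10) by $\epsilon$ and letting $\epsilon\to0$ gives $[DV(e_*+t)-DF(t)]'Hx=0$ for all $x$. Hence $DV(e_*+t)=DF(t)$, and (A.10) becomes

$$[DF(t+\epsilon x)-DF(t)]'\,\nabla\varphi_0(e_*+\epsilon x)=0.$$

Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives $\sum_{i,j}x_ix_jB_{ijk}=0$ for all $x$, where $B_{ijk}=\partial_j\partial_k(HF)_i$. By (A.1), $DF$ is a constant matrix $M$ on $T_1$.

Assumption 2(ii) and (A.10) now give $DV=M$ and $\nabla b_0=0$ throughout the connected set $W^\circ$. Thus $V(w)=Mw+c_1$ and $b_0$ is constant. Substituting in (A.8) gives $F(t)=Mt+c_2$ on all of $\Pi_0(\mathcal Z)$.

The equation $\Lambda(v,\alpha)/N=0$ passes to the limit by Lemma A1(i). Assumption 3 then gives $(M,c_1,c_2)=0$, and in particular $\|v\|_*=o(N)$.

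Finally, let $\chi$ be a smooth density supported in the interior of $\mathcal Y$. By (A.2) and Lemma A1(i),

$$\int\chi Jb=-\int v'\mathcal A\nabla\chi=o(N).$$

Hence $b_0=0$. This contradicts (A.9). QED.

**Lemma A3:** *Let $E\subset\mathbb R^G$ be compact, let $\theta,\tilde\theta\in\Theta$, and write $\Delta=\Delta(\theta,\tilde\theta)$. Then*

$$\Big|\int k\,(\tilde f-f)\Big|\le C\Delta\|k\|_{C^{G+d}}$$

*for $k$ supported in $E$. On compact sets, $v$, $b$, $\alpha$, $\nu$, $\tilde f-f$, $\nabla(\tilde f-f)$ and $p_{\tilde\theta}-p_\theta$ are bounded by $C\Delta^{1/2}$.*

Proof: The bounds for $v,b,\alpha,\nu$ follow from Theorem 2.2 and Lemma A1. Next,

$$\int k\,(\tilde f-f)=\iint k(\tilde r-\tilde\Pi)\,(p_{\tilde\theta}-p_\theta)+\iint\big[k(e+v-\alpha)-k(e)\big]\,p_\theta.$$

Both integrands vanish for $y$ outside a fixed cube. Lemma A1(i) bounds the first integral. In the second, the bracket is $\nabla k(e)'(v-\alpha)+O(\Delta\|k\|_{C^2})$, and the linear term is bounded by Lemma A1(i) and Theorem 2.2. This proves the first claim.

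Convolve $\tilde f-f$ with a smooth compactly supported kernel of order $m$ and bandwidth $h\le1$. The kernel and its gradient have $C^{G+d}$ norms at most $Ch^{-(2G+d+1)}=Ch^{1-m}$. Hence $\tilde f-f$ and its gradient are bounded by $C(\Delta h^{1-m}+h^{m-1})$. Take $h^{m-1}=\Delta^{1/2}$. The bound on $p_{\tilde\theta}-p_\theta$ then follows from (2.1). QED.

**Proof of Lemma 3.1:** Boundedness is clear from (3.2). By Lemma A3, (2.2) holds on $\mathcal Y\times\mathcal Z$ with a uniform error $O(\Delta)$. Multiply it by $\Xi(r(y),\Pi(z))\,\omega(z)$ and integrate over $z$.

By (A.4), the terms $1+b(y)+\nabla\varphi(e)'v(y)$ contribute exactly $(1+b(y),v(y)')'$. The terms in $\alpha$ and $\nu$ contribute $O(\Delta)$, by Lemma A1(i) and Theorem 2.2. With $w=r(y)$, the remaining term is

$$\int\Xi(w,w-e)\,f(e)^{-1}(\tilde f-f)(e)\,de,$$

which is $O(\Delta)$ by Lemma A3. QED.

Let $\mathrm{Pr}_K$ denote orthogonal projection on the span of $q^K$. We use three standard properties of piecewise polynomials on $\mathcal Y$:

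- $cK\le|q^K(y)|^2\le CK$.
- $\mathrm{Pr}_K$ is uniformly bounded in the supremum norm.
- $\sup|u-\mathrm{Pr}_Ku|\le CK^{-a/G}\|u\|_{C^a}$ for $a\le s$.

We also use the following result of Zhai (2018, Theorem 1.1). Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^l$, with mean zero, covariance $\Sigma$, and $|X_i|\le\beta$. Then $n^{-1/2}\sum_iX_i$ can be coupled with a $N(0,\Sigma)$ vector so that their root mean square distance is at most $5\sqrt l\,\beta(1+\log n)/\sqrt n$.

Finally, Pinsker's inequality gives the total variation bounds

$$\|N(x,\Sigma)-N(\tilde x,\Sigma)\|\le|\Sigma^{-1/2}(x-\tilde x)|,\qquad\|N(0,I+A)-N(0,I)\|\le\|A\|_F.\tag{A.11}$$

The second holds when the eigenvalues of the symmetric matrix $A$ lie in $[-1/2,1/2]$, and $\|\cdot\|_F$ is the Frobenius norm. The first also holds for Gaussian sequences with a common variance.

**Proof of Theorem 4.1:** Since $s-1>G$, we can take $K\asymp n^a$ with $G/(2s-2)<a<1/2$. Then

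$$K^{-(s-1)/G}=o(n^{-1/2}),\qquad K(1+\log n)/\sqrt n\to0.\tag{A.12}$$

*(a)* Condition on the first half of the sample, and write $\Delta=\Delta(\bar\theta,\theta)$. For the second half define

$$X_i=\begin{pmatrix}\bar J(y_i)\lambda_0(y_i,z_i)\\ \lambda_1(y_i,z_i)\end{pmatrix}\otimes q^K(y_i).$$

Then $|X_i|\le C\sqrt K$. Let $x_0$ be the known vector of coefficients of $(0,\bar r')'$ on $q^K$. By Lemma 3.1, $x_0+EX_i$ is the coefficient vector of $\mathrm{Pr}_K(S_\theta+\beta)$, for a function $\beta$ with $\sup|\beta|\le C\Delta$.

Let $\Sigma$ and $\bar\Sigma$ be the covariance matrices of $X_i$ under $P_\theta$ and $P_{\bar\theta}$. The second is known. For a unit vector $x$, orthonormality gives $\iint(x'X)^2dy\,dz\le C$. Hence both matrices are at most $C_0I$ for a constant $C_0$. By Lemma A3, their difference has operator norm at most $C\Delta^{1/2}$, so

$$\|\Sigma-\bar\Sigma\|_F\le C(K\Delta)^{1/2}.$$

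We may assume that $\tau^2\ge2C_0$, since otherwise the claim is trivial for $C$ large. Complete $q^K$ to an orthonormal basis of $L^2(\mathcal Y)$. For the coefficients on $q^K$, the transformation reports

$$x_0+\frac1n\sum_iX_i+n^{-1/2}\eta,\qquad\eta\sim N(0,\tau^2I-\bar\Sigma)\text{ drawn independently}.$$

For all other coefficients it reports independent $N(0,\tau^2/n)$ draws. We modify the conditional distribution of this output three times, bounding each change in total variation by (A.11).

1. Replace $n^{-1/2}\sum_i(X_i-EX_i)$ by its Gaussian coupling. The variance of $\eta$ is at least $\tau^2I/2$. Conditioning on the coupled pair shows that the change is at most $CK(1+\log n)/(\tau\sqrt n)\le C/\tau$.
2. The first block is now normal with variance $(\tau^2I+\Sigma-\bar\Sigma)/n$. Replace this by $\tau^2I/n$. The change is at most $C(K\Delta)^{1/2}/\tau^2$.
3. Replace the mean function $\mathrm{Pr}_K(S_\theta+\beta)$ by $S_\theta$. Since $S_\theta$ is bounded in $C^{s-1}$, (A.12) shows that their $L^2$ distance is at most $C(\Delta+n^{-1/2})$. The change is at most $C(1+\sqrt n\,\Delta)/\tau$.

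The result is $Q_{\theta,\tau/\sqrt n}$. Averaging over the first half of the sample, and using (3.1) and $K\le C\sqrt n$, bounds the total by $C/\tau$.

*(b)* By adding and subtracting an independent copy of the noise, split $Y$ into two independent observations with noise level $\sqrt2c/\sqrt n$.

Project the first observation on piecewise polynomials with about $n^{1/3}/(\log n)^2$ terms. Since $s-1>G$, the bias and the stochastic error in the supremum norm are both of smaller order than $n^{-1/3}$. Take a finite subset of $\Theta'$ whose functions $S_\theta$ are $n^{-1}$-dense in that norm, and let $\bar\theta$ be its member closest to this estimate. With probability tending to one, uniformly on $\Theta'$,

$$\sup_{\mathcal Y}|S_\theta-S_{\bar\theta}|\le n^{-1/3}.$$

Condition on such a $\bar\theta$, and put $u=(J/\bar J-1,(r-\bar r)')'$. Let $\gamma$ be the coefficient vector of $\mathrm{Pr}_Ku$. Since $u$ is a known bounded affine function of $S_\theta$, the second observation yields $\hat\gamma\sim N(\gamma,\Sigma_0)$, with a known $\Sigma_0\le Cc^2n^{-1}I$.

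Let $\bar P$ be the distribution of one trimmed observation under $\bar\theta$, and let $1+L$ be the likelihood ratio of the trimmed distribution under $\theta$ to $\bar P$. On $\mathcal Y\times\mathcal Z$ define

$$X(y,z)=\Gamma(\bar r(y)-\Pi(z))\otimes q^K(y),$$

and define $X(\varnothing)$ so that $X$ has mean zero under $\bar P$. The probability $\bar P(\varnothing)$ is bounded away from zero. Hence $|X|\le C\sqrt K$, and the second moment matrix of $X$ is at most $CI$.

On $\mathcal Y\times\mathcal Z$, Taylor's theorem gives $L=\Gamma'u+O(n^{-2/3})$. Since $u$ is bounded in $C^{s-1}$, (A.12) gives

$$\sup|L-\gamma'X|=o(n^{-1/2}),\qquad\sup|L|\le Cn^{-1/3}.\tag{A.13}$$

These bounds extend to $\varnothing$, because $L$ and $X$ have mean zero.

Draw $5n$ independent candidates $x_i$ from $\bar P$, and let $\mathbf X$ have rows $X(x_i)'$. The mean squared Frobenius deviation of $\mathbf X'\mathbf X/n$ from its expectation is at most $CK^2/n\to0$. So $\mathbf X'\mathbf X\le CnI$ with probability tending to one. If $c$ is small enough, then $\mathbf X\Sigma_0\mathbf X'\le(2/\pi)I$ on that event, where $\pi$ now denotes the number.

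Add independent normal noise to $\mathbf X\hat\gamma$ to make its variance exactly $(2/\pi)I$, and accept $x_i$ when the $i$th coordinate is positive. Given the candidates, the acceptances are independent. If $\Phi$ is the standard normal distribution function, (A.13) shows that their probabilities are

$$\Phi\big(\sqrt{\pi/2}\;\gamma'X(x_i)\big)=\tfrac12\{1+L(x_i)\}+o(n^{-1/2}).$$

These probabilities are near $1/2$. Replacing all of them by $\{1+L(x_i)\}/2$ therefore costs $n\cdot o(n^{-1})=o(1)$ in Kullback–Leibler divergence.

After that replacement, the procedure is exact rejection sampling from the trimmed distribution under $\theta$. The number accepted is binomial with parameters $5n$ and $1/2$, so it is at least $2n$ with probability tending to one. Report the first $2n$ accepted candidates, and report an arbitrary sample if any step cannot be carried out.

If the maps $r$ agree outside $\mathcal Y$, the distribution of $(y,z)$ given $y\notin\mathcal Y$ is known, and each $\varnothing$ can be replaced by a draw from it. QED.

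**Proof of Theorem 4.3:** In (4.1), project on piecewise polynomials over cubes of side $h$ and differentiate within cubes. The bias is $O(h^{s-k})$. The stochastic error is of order $h^{-k}(nh^G)^{-1/2}$ in $L^2$, with an additional factor $\sqrt{\log n}$ in the supremum norm. Optimizing $h$ and applying Corollary 4.2 gives attainability.

For the lower bound, place $N\asymp h^{-G}$ disjoint balls of radius $h$ inside $r_0(\mathcal Y_0)$, with centers $w_j=r_0(y_j)$. Let $\chi\not\equiv0$ be a smooth radial function supported in the unit ball. For any selection of the balls, define $\Phi$ on each selected ball by rotating the first two coordinates of $w-w_j$ through the angle

$$\epsilon h^{s-1}\chi((w-w_j)/h),$$

and let $\Phi$ be the identity elsewhere. In polar coordinates for those two variables, $\Phi$ shifts the angle by an amount that does not depend on the angle. Hence $\det D\Phi=1$, and $r=\Phi\circ r_0$ has $J=J_0$.

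The difference $v=r-r_0$ is supported in $\mathcal Y_0$ and has $C^s$ norm at most $C\epsilon$. These structures therefore lie in $\Theta$ for small $\epsilon$.

Let $v_j$ be the contribution of ball $j$, and put $F(x)=\chi(x)(-x_2,x_1,0,\dots,0)'$. As $h\to0$,

$$(\epsilon h^s)^{-1}v_j(y_j+hx)-F(Dr_0(y_j)x)\to0,$$

together with its derivatives of order $k$, uniformly in $j$. No partial derivative of a nonzero compactly supported function vanishes identically, and the matrices $Dr_0(y_j)$ lie in a compact set of nonsingular matrices. So each ball changes the derivative being estimated by at least $c\epsilon h^{s-k}$ in the supremum norm, and by at least $c\epsilon^2h^{2(s-k)+G}$ in squared $L^2$ norm. Each contributes at most $C\epsilon^2nh^{2s+G}$ to the Kullback–Leibler divergence in (4.1).

For $L^2$, take $h=n^{-1/(2s+G)}$. The Varshamov–Gilbert bound supplies $2^{N/8}$ selections that differ pairwise on at least $N/8$ balls. For the supremum norm, take $h=(\log n/n)^{1/(2s+G)}$ and select one ball at a time. In each case, for small $\epsilon$, the divergence from $\theta_0$ is a small multiple of the logarithm of the number of alternatives. Fano's inequality (Tsybakov, 2009, Section 2.6) gives the lower bound in (4.1), and Corollary 4.2 transfers it. QED.

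**Proof of Theorems 4.4 and 5.1:** Condition on the first half of the sample. By Lemma 3.1, the mean of $\hat r$ is $\bar r+\mathrm{Pr}_K(r-\bar r+\beta)$, with $\sup|\beta|\le C\Delta(\bar\theta,\theta)$. Its bias is therefore uniformly at most $C\{K^{-s/G}+\Delta(\bar\theta,\theta)\}$. Orthonormality gives $E|\zeta_i(y)|^2\le C|q^K(y)|^2\le CK$. Theorem 4.4 now follows from (3.1).

By (A.4), $\int\lambda_1\,\nabla\bar\varphi(\bar r-\bar\Pi)'\,p_{\bar\theta}\,dz=I$ at each point of $\mathcal Y$. The Cauchy–Schwarz inequality then gives $\int\lambda_1\lambda_1'\,p_\theta\,dz\ge cI$. So the eigenvalues of $E[\zeta_i(y)\zeta_i(y)']$ lie between $cK$ and $CK$.

Also, $E\zeta_i(y)$ is bounded, $|\zeta_i(y)|\le CK$, and the conditions of Theorem 5.1 force $K\to\infty$. The Lyapunov ratio is thus $O(\sqrt{K/n})$, and each entry of $\hat V(y)/K$ has variance $O(K/n)$. All these bounds are uniform in $\bar\theta$. Finally, $\sqrt{n/K}$ times the bias tends to zero in probability. Theorem 5.1 follows. QED.

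**Proof of Theorem 6.1:** Take cubes $\mathcal Y\subset\mathcal Y_1\subset\mathcal Y_2$, each inside the interior of the next. By Corollary 4.2, it suffices to work in (4.1) on $\mathcal Y_2$, which we treat as a torus. Let $\eta$ be a smooth cutoff equal to one on $\mathcal Y_1$ and supported in the interior of $\mathcal Y_2$.

The Fourier coefficients of $\eta S_\theta$ are observed without bias and with variances at most $C/n$. Keep the frequencies $|j|\le L$. By Jackson's theorem, the omitted part has $L^2$ norm at most $CL^{1-s}$. The mean squared error in the Sobolev norm $H^{-1}$ is therefore at most

$$\frac Cn\sum_{|j|\le L}\frac1{1+|j|^2}+CL^{-2s},$$

which is $O(\delta_n^2)$ for $L=n^{1/(2s+G-2)}$.

Take a finite subset of $\Theta$ whose functions $\eta S_\theta$ are $n^{-1}$-dense in $H^{-1}$, and let $\tilde\theta$ be the member closest to this estimate. Then there is a random $\delta$, with $E\delta^2\le C\delta_n^2$, such that

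$$\Big|\int(S_{\tilde\theta}-S_\theta)\,\xi\Big|\le\delta\,\|\xi\|_{H^1}\qquad\text{for all }\xi\in H^1_0(\mathcal Y_1).\tag{A.14}$$

Write $\tilde r-r=\nabla w$, with $w$ of mean zero on $\mathcal Y_1$. Nečas's inequality states that $\|w\|_{L^2}\le C\|\nabla w\|_{H^{-1}}$ for mean zero functions on a bounded connected Lipschitz domain (Girault and Raviart, 1986, Section I.2). Hence $\|w\|_{L^2(\mathcal Y_1)}\le C\delta$.

The matrices $Dr$ and $D\tilde r$ are symmetric and uniformly positive definite on $\mathcal Y_1$, so the matrix $\mathcal A$ in (A.2) is too. Let $\chi$ be a smooth cutoff equal to one on $\mathcal Y$ and supported in the interior of $\mathcal Y_1$. Multiply $\tilde J-J=\operatorname{div}(\mathcal A\nabla w)$ by $\chi^2w$, integrate by parts, and use (A.14). With $L^2$ norms on $\mathcal Y_1$,

$$c\|\chi\nabla w\|^2\le\delta\|\chi^2w\|_{H^1}+C\|\chi\nabla w\|\,\|w\|\le C\delta\,(\|\chi\nabla w\|+\delta).$$

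Thus $\|\tilde r-r\|_{L^2(\mathcal Y)}\le C\delta$.

For the lower bound, add disjoint smooth bumps $\epsilon h^{s+1}\chi((y-y_j)/h)$, supported in $\mathcal Y_0$, to the potential of $r_0$. Each changes $r$ by order $\epsilon^2h^{2s+G}$ in squared $L^2$ norm, and changes $J$ by at most $C\epsilon h^{s-1}$ on its support. Each therefore contributes at most $C\epsilon^2nh^{2s-2+G}$ to the divergence. The $L^2$ argument in the proof of Theorem 4.3, with $h=n^{-1/(2s+G-2)}$, gives the lower bound $ch^s$.

If only $r$ were observed in (4.1), each bump would contribute at most $C\epsilon^2nh^{2s+G}$. This gives the slower regression rate stated after the theorem. QED.
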